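# The Exact Order of the Minimax Regret in Active Learning of Noisy Linear Separators

Claude

*Autonomous unpublished manuscript*

***Abstract*—An active learner can reduce its error exponentially fast in the number of labels, even when the labels are noisy. Shayovitz and Feder measured this progress by the minimax log-loss regret, which they identified with a conditional mutual information. For linear separators they stated a decay exponent equal to the capacity of the noise channel divided by the dimension. In this work, the minimax regret is determined up to a constant factor. For homogeneous separators in $\mathbb R^{d+1}$ and $n$ labels it is $\Theta(e^{-nE_0(1/d)})$, where $E_0$ is Gallager's function. There is no polynomial or other sub-exponential correction. The result holds in every dimension, for every binary-input noise channel with finitely many outputs and positive transition probabilities, and for every test distribution whose direction has a bounded density. The converse allows arbitrary binary questions, and shows that the capacity exponent is unattainable for the regret. The upper bound is attained by a new selection policy which balances a multi-scale potential.**

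***Index Terms*—Active learning, minimax regret, linear separators, feedback, Gallager's function.**

## I. Introduction

Labels are usually the expensive part of a training set. An active learner saves on them by choosing each feature in view of the answers received so far. For linear separators with a fixed noise level, the error can then be made exponentially small in the number of labels. This paper asks how small it can be made with a given budget.

One line of work bounds the number of labels up to constant or logarithmic factors, using generalized binary search [2], Perceptron updates [3] or a reduction to planar problems [4]. A constant factor in the number of labels is a constant factor in the exponent of the error, so these results leave even the exponent open. The recent work [5] studies which classes admit exponential decay with noiseless synthesized queries.

A second line treats labeling as communication with feedback, following Horstein's scheme [6] and Posterior Matching [7]. For a threshold on an interval with symmetric flip probability $p$, Burnashev and Zigangirov [8] bisect a posterior computed for a noisier channel. Their grid is fixed in advance, and its best choice gives mean error $O(\lambda^{n/2})$ with $\lambda=\frac12+\sqrt{p(1-p)}$ [9]. Geometric decay without a grid is proved in [10].

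Gallager's function appears in related communication problems. For channels without feedback, Merhav [11] used its value at $1/d$ to bound the exponent of the mean error of a $d$-dimensional parameter. His achievable exponent is smaller for every fixed $d$. Sahai [12] attained a Gallager-type delay exponent with feedback on erasure channels and channels with positive zero-error capacity. Zong [13] recently characterized the fixed-length feedback reliability function. These results concern exponents, and their encoders are unrestricted, whereas a learner can only ask on which side of a hyper-plane the parameter lies.

The closest work is that of Shayovitz and Feder [1]. They formulate active learning as a minimax log-loss problem and express its value as a conditional mutual information. Their Theorem 5 states that, under binary asymmetric noise of capacity $C_W$, Successive Posterior Matching makes this information, conditioned on the realized training set, $O(e^{-nC_W/d})$. The proof uses posterior concentration on typical training sets. It does not control atypical ones, so it gives no rate for the regret itself, and it has no matching converse.

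In this work, the minimax problem of [1] is solved for linear separators up to a constant factor. The regret is $\Theta(e^{-nE_0(1/d)})$, also for asymmetric and non-binary noise. To my knowledge, neither bound was previously known at this precision, even for $d=1$.

Section II states the main result and compares it with [1]. Section III presents the converse and Section IV the selection policy. The proofs are in the appendices.

## II. Minimax Active Learning of Linear Separators

Let $d\ge1$, and let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$, with uniform probability measure $\sigma$ and geodesic distance $\angle$. A parameter $\theta\in\mathbb S$ gives the feature $x$ the clean label $h_\theta(x)=\mathbf 1\{\langle\theta,x\rangle>0\}$. The observed label is drawn from $W_{h_\theta(x)}$, with fresh noise at each query. Here $W_0\ne W_1$ are known distributions on a finite set, and their smallest entry $w$ is positive. Logarithms are natural.

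The test feature $X\neq0$ is independent of the parameter and the training set. The only assumption on its law is that, for some $\alpha$ and all $\theta,\theta'$,

$$\Delta(\theta,\theta'):=\Pr\{h_\theta(X)\ne h_{\theta'}(X)\}\le\alpha\,\angle(\theta,\theta').\tag{1}$$

This holds when $X/\|X\|$ has a bounded density with respect to $\sigma$. Examples are bounded densities of bounded support and log-concave densities.

A selection policy $\phi$ chooses each training feature $x_k\in\mathbb R^{d+1}$, possibly at random, from $(x^{k-1},y^{k-1})$. A learner $q$ then predicts the noisy test label $Y$. The minimax regret of [1] is

$$R_n=\inf_{\phi,q}\ \sup_\theta\ \mathbf E\,\ln\frac{W_{h_\theta(X)}(Y)}{q(Y|X,X^n,Y^n)}.\tag{2}$$

For a prior $\pi_0$ on $\theta$, write $I_n(\pi_0,\phi)=I(\theta;Y|X,X^n,Y^n)$. Put $\rho=1/d$, $s=1/(1+\rho)$ and

$$\lambda=e^{-E_0(\rho)}=\min_{0\le P\le1}\sum_y\big(PW_1(y)^s+(1-P)W_0(y)^s\big)^{1+\rho}<1.\tag{3}$$

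**Theorem 1 (Exact Order of the Regret):** *There are constants $0<c\le C<\infty$, depending only on $d$, $W$ and the law of $X$, such that for all $n\ge1$,*

$$c\lambda^n\le\sup_{\pi_0}\inf_\phi I_n\le\inf_\phi\sup_{\pi_0}I_n\le R_n\le C\lambda^n.\tag{4}$$

*The minimax classification risk $\inf_{\phi,\hat\theta}\sup_\theta\mathbf E\,\Delta(\theta,\hat\theta)$ also lies between $c\lambda^n$ and $C\lambda^n$.*

Appendix A derives Theorem 1 from Theorems 2 and 3 below.

### A. Interpretation of the Result

The least number of labels which guarantees regret at most $\varepsilon$ is

$$\frac{\ln(1/\varepsilon)}{E_0(1/d)}+O(1),$$

so the label complexity is determined up to an additive constant. The test distribution affects only this constant.

For symmetric noise, $\lambda=2^{-\rho}(p^s+(1-p)^s)^{1+\rho}$. When $d=1$ this is $\frac12+\sqrt{p(1-p)}$, and the exponent is twice the one obtained from [8], [9].

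### B. Relation to the Capacity Exponent

For a fixed input law, Gallager's function is concave in $\rho$, with slope at zero equal to the mutual information. It is strictly concave unless the information density is constant [14, Th. 5.6.3]. Hence $E_0(1/d)<C_W/d$ for every channel considered here. For example, with $p=0.1$ and $d=2$ the two exponents are $0.140$ and $0.184$.

By Theorem 1, no policy attains the rate of [1, Th. 5] for the minimax criterion. Nor can that rate hold for all priors and all training sets.

*Remark 1:* For symmetric noise, with $\theta$ and $X$ uniform on $\mathbb S$, the rate cannot even hold with probability tending to one. Under any policy, $\imath_n=\sum_k\ln 2W_{h_\theta(x_k)}(y_k)$ is a sum of i.i.d. variables with mean $C_W$ and positive variance. Comparison with uniform labels independent of $\theta$ gives, for every estimator,

$$\Pr\{\angle(\theta,\hat\theta)\le r\}\le\Pr\{\imath_n>u\}+Cr^de^u.$$

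Take $r=ne^{-nC_W/d}$ and $u=nC_W-(d+1)\ln n$. The right side tends to $1/2$. On the event that the realized criterion is at most $Ke^{-nC_W/d}$, inequality (11) below and Markov's inequality give $\angle(\theta,\hat\theta)\le r$ for the Bayes estimator, with conditional probability $1-O(1/n)$. This event therefore has probability at most $1/2+o(1)$ for every fixed $K$. The weaker rate $e^{-n(C_W-o(1))/d}$ on typical training sets is not excluded.

## III. Converse for Arbitrary Binary Questions

Both bounds use a tilted description of the channel. Let $P\in(0,1)$ attain (3), and put

$$S=PW_1^s+(1-P)W_0^s,\qquad Q=S^{1+\rho}/\lambda,\qquad a_v=W_v^s/S.$$

Then $Q$ is a probability distribution on the labels. Stationarity in (3) gives $\mathbf E_Qa_0=\mathbf E_Qa_1$. Therefore, for $v\in\{0,1\}$,

$$W_v=\lambda Q\,a_v^{1+\rho},\qquad Pa_1+(1-P)a_0=1,\qquad \mathbf E_Qa_v=1.\tag{5}$$

**Theorem 2 (Converse):** *Let $u$ be uniform on $\mathbb S$. In each of $n$ rounds, a learner adaptively chooses a Borel subset of $\mathbb S$ and observes its indicator at $u$ through $W$. Every such learner has $\mathbf E\,\angle(u,\hat u)\ge c\lambda^n$, where $c=c(d,W)>0$.*

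The proof is given in Appendix B. It starts from Hölder's inequality, as does Arıkan's guessing bound [15]. A direct application loses a factor $n^{1/d}$, because the error may lie at any of about $n$ scales. The loss is removed by observing that an error far above the posterior mean error was already present many rounds earlier.

## IV. Active Learning via Potential Balancing

### A. Two Channel Inequalities

When $d=1$, the policy negates each query according to a fair coin, and the coin is regarded as part of the label. In this section and Appendices C and D, $W$ then denotes the resulting channel $(y,e)\mapsto\frac12W_{v\oplus e}(y)$. This does not change $\lambda=\frac12(1+\sum_y\sqrt{W_0W_1})$.

For $t\in[0,1]$, let $W_t=tW_1+(1-t)W_0$, $a_t=ta_1+(1-t)a_0$ and

$$\ell_t=(1+\rho)(a_t-1)=(1+\rho)(t-P)(a_1-a_0).\tag{6}$$

**Lemma 1:** *There is $\gamma=\gamma(d,W)>0$ such that*

$$\sum_y\sqrt{W_tW_b}\;e^{-\ell_{(t+b)/2}}\le e^{-5\gamma}\lambda\qquad(t\in[0,1],\ b\in\{0,1\}),\tag{7}$$

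$$\sum_yW_1^tW_0^{1-t}\le e^{-5\gamma}\lambda\qquad(t\text{ between }\tfrac12\text{ and }P).\tag{8}$$

The proof is given in Appendix C. Inequality (7) will show that the confusion between two regions contracts strictly faster than $\lambda$, even while the queries cut through one of them.

### B. The Potential

The construction uses small constants $\beta,\eta,\epsilon_0$ and large constants $N,j_0,C_1$. They depend only on $d$ and $W$, and are fixed in Appendix D.

Divide the faces of $[-1,1]^{d+1}$ into dyadic cubes of side $2^{-j}$ and project them radially onto $\mathbb S$. The images are the *cells* of level $j$. Their boundaries are null sets and are ignored in partitions. A cell $A$ of level $j$ has size $r_A=2^{-j}$. It is connected, has $2^d$ children, has diameter at most $\sqrt d\,r_A$, and satisfies $\sigma(A)\asymp r_A^d$. Only levels $j\ge j_0$ are used, and the cells of level $j_0$ are called *roots*.

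A *pair* is a product $A\times B$ of two cells of equal level, and has $4^d$ children. It is *near* if $\angle(A,B)\le Nr_A$, *opposite* if $\angle(A,-B)\le Nr_A$, and *separated* otherwise. For large $j_0$ no pair is both near and opposite. Consequently, each child of a near or opposite pair is either of the same kind or separated.

The policy stores the unnormalized posterior $dL=\prod_kW_{h_\theta(x_k)}(y_k)\,d\sigma$ and a number $D>0$. It also stores a finite partition of $\mathbb S$ into cells, called *leaves*, and a finite partition $\mathcal R$ of $\mathbb S^2$ into pairs. Two invariants are maintained:

- **(I1)** Each side of a near pair in $\mathcal R$ is contained in a leaf.
- **(I2)** The sum of $L(A)L(B)$ over the opposite pairs in $\mathcal R$ is at most $D^2$.

The *weight* of a cell $A$ is $(r_AL(A))^s$. For a union of roots $F$ and a pair $A\times B$, define

$$M_F=\Big(\sum_{\text{leaves }A\subset F}(r_AL(A))^s\Big)^{1/s},\qquad\psi_{AB}=\operatorname{diam}(A\cup B)\sqrt{L(A)L(B)},\tag{9}$$

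and write $M=M_{\mathbb S}$. The potential in round $k$ is $U+\kappa_kV$, where $\kappa_k=(1-\gamma\eta)^{n-k}$ and

$$U=\sum_{\text{roots }F}M_F^\eta,\qquad V=\sum_{\text{separated }A\times B\in\mathcal R}\psi_{AB}^\eta+C_1n^3D^\eta.\tag{10}$$

The quantity $M$ is a discrete form of the $L^{d/(d+1)}$ norm of quantization theory [16]. If a query cuts no leaf and gives label 1 to a fraction $P$ of the weight, then by (5) the new values of $M$ sum over the labels to $\lambda M$. However, $M$ can be small while the posterior has two distant peaks. The terms $\psi_{AB}$, indexed by a well-separated pair decomposition in the sense of [17], account for such peaks. The number $D$ handles nearly antipodal peaks, which a hyper-plane may be unable to cut separately.

### C. The Selection Policy

For a query $x\in\mathbb S$, let $t_A$ be the fraction of $L(A)$ on which $h_\theta(x)=1$. Enumerate the summands of the potential as $f_i$, including the factor $\kappa_k$ where it applies. Assign to each a fraction $t_i$:

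- for a root, the average of $t_A$ over its leaves, using their weights;
- for a separated pair, $(t_A+t_B)/2$;
- for the term containing $D$, the value $1/2$.

The *balance* $\bar t(x)=\sum_if_it_i/\sum_if_i$ is continuous in $x$, and $\bar t(-x)=1-\bar t(x)$.

By (6), a query with $\bar t(x)=P$ cancels the first-order change of the potential for all labels at once. Such a query is found by the intermediate value theorem, as in defensive forecasting [18]. When the balance stays too close to $1/2$ for this, (8) is used instead.

**Algorithm 1** Potential Balancing

1. Start with $L=\sigma$, $D=1$, the roots as leaves, and all pairs of roots as $\mathcal R$. Perform steps 2–7 for $k=1,\dots,n$.
2. Set $\epsilon=(n-k+1)^{-4d/\eta}$. Compute $M$, $\delta=M/L(\mathbb S)$ and $\omega_j=(1+|\log_2(2^{-j}/\delta)|)^{-2}$. Keep these values fixed during the round.
3. While a leaf of some level $j$ has weight above $\epsilon\omega_jM^s$, replace it by its children.
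4. While a near pair violates (I1), replace it by its children.
5. While an opposite pair of some level $j$ has $L(A)L(B)>\epsilon_0j^{-2}D^2$, replace it by its children.
6. Query the point $x_k$ provided by Lemma 5 in Appendix D, and observe $y_k$.
7. Update $L$, and multiply $D^2$ by $W_0(y_k)W_1(y_k)+\beta$.
8. After round $n$, output a minimizer $\hat\theta$ of $\int\angle(\theta,\hat\theta)\,dL(\theta)$.

**Theorem 3 (Achievability):** *For $\theta$ uniform on $\mathbb S$, Algorithm 1 satisfies $\mathbf E\,\angle(\theta,\hat\theta)\le C\lambda^n$, where $C=C(d,W)$.*

The proof is given in Appendix D. The strict inequalities in Lemma 1 allow $\kappa_k$ to start exponentially small and grow to one. New pairs are thus almost free except in the last rounds, and their total cost is a constant factor.

## V. Conclusion

The minimax log-loss regret for noisy linear separators was shown to be of exact order $e^{-nE_0(1/d)}$. Theorems 2 and 3 also show that label queries are as effective as arbitrary binary questions, up to a constant factor in the error.

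The policy uses the horizon and the channel. Its constants depend on the dimension, and no claim of computational efficiency is made. It remains open whether $R_n/\lambda^n$ converges, and whether the same order holds for channels with zero entries.

## Appendix A: Proof of Theorem 1

For every prior and policy, the prior average of the regret of any learner is at least $I_n$. Together with $\sup\inf\le\inf\sup$, this gives the middle inequalities in (4).

*Upper bound.* Draw a uniformly random orthogonal matrix $\Omega$. Run Algorithm 1, but submit $\Omega^Tx_k$ in place of $x_k$, and multiply its output by $\Omega^T$. The algorithm then faces the uniform parameter $\Omega\theta$. By Theorem 3 and (1), $\mathbf E\,\Delta(\theta,\hat\theta)\le C\lambda^n$ for every $\theta$. The predictor $W_{h_{\hat\theta}(X)}$ has regret at most $\ln(1/w)\,\mathbf E\,\Delta(\theta,\hat\theta)$.

The label probabilities depend on the internal randomness only through the submitted features. Hence the law of this randomness given the training history does not depend on $\theta$. Averaging over it gives a policy and a learner of the form in (2), and by convexity does not increase the regret.

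*Lower bound.* Let $\bar X=X/\|X\|$, and consider the Chow vector [19]

$$\Gamma(\theta)=\mathbf E[(2h_\theta(X)-1)\bar X].$$

It satisfies $\|\Gamma(\theta)-\Gamma(\theta')\|\le2\Delta(\theta,\theta')$ and $\langle\Gamma(\theta),\theta\rangle=\mathbf E|\langle\theta,\bar X\rangle|$. The last quantity is positive. Otherwise $X\perp\theta$ almost surely, and arbitrarily small rotations of $\theta$ would change the label with a fixed positive probability, contrary to (1).

By compactness $\|\Gamma\|$ is bounded below. Thus $G=\Gamma/\|\Gamma\|$ is continuous and

$$\angle(G(\theta),G(\theta'))\le C\Delta(\theta,\theta').$$

Since $\langle G(\theta),\theta\rangle>0$, the map $G$ is homotopic to the identity of $\mathbb S$, and is therefore onto. Let $u$ be uniform, and let $\pi_0$ be the law of its lexicographically smallest preimage $\theta$, which is a Borel function of $u$. Each label query is now a binary question about $u=G(\theta)$. Theorem 2, with $\hat u=G(\hat\theta)$, gives the lower bound on the classification risk.

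Let $\pi_n$ be the posterior, and let $t$ be the posterior probability that $h_\theta(x)=1$. By Pinsker's inequality, the conditional information at the test point $x$ is

$$t\,\mathrm{KL}(W_1\|W_t)+(1-t)\,\mathrm{KL}(W_0\|W_t)\ge\tfrac12t(1-t)\|W_1-W_0\|_1^2.$$

Two independent posterior draws disagree at $x$ with probability $2t(1-t)$. Averaging over $X$ gives

$$I(\theta;Y|X,x^n,y^n)\ge\tfrac14\|W_1-W_0\|_1^2\iint\Delta\,d\pi_n\,d\pi_n.\tag{11}$$

This inequality holds for any prior. For the prior above, its right side is at least $c\min_{\hat u}\int\angle(G(\theta),\hat u)\,d\pi_n$. Taking expectations and applying Theorem 2 proves (4). ■

## Appendix B: Proof of Theorem 2

By conditioning on its randomness, the learner may be assumed deterministic. Let $\pi_k$ be the posterior after $k$ rounds, and let $\hat u_k$ minimize the posterior mean distance. Put

$$e_k=\angle(u,\hat u_k),\qquad\bar e_k=\int e_k\,d\pi_k,\qquad\bar r=\lambda^{-n}\,\mathbf E e_n.$$

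It suffices to bound $\bar r$ from below.

Let $K=1/w\ge2$. One round changes the posterior density by a factor in $[1/K,K]$. Thus, for $k=n-m$ and every label sequence,

$$K^{-m}\bar e_k\le\bar e_n\le K^m\bar e_k,\qquad\angle(\hat u_k,\hat u_n)\le\int(e_k+e_n)\,d\pi_k\le2K^{2m}\bar e_k.\tag{12}$$

Define $F_*=\{e_n<K^3\bar e_n\}$. For $0\le m\le n$ and $k=n-m$, define

$$F_m=\{4K^{2m}\bar e_k\le e_k\le K^{4m+7}\bar e_k\}.$$

These events cover the sample space. Indeed, $\bar e_0=\pi/2$, so $e_n\le\pi\le K^{3n+6}\bar e_n$. Outside $F_*$ there is therefore an $m\le n$ with $K^{3m+3}\le e_n/\bar e_n\le K^{3m+6}$, and (12) then implies $F_m$. The event $F_m$ depends only on $(u,y^k)$, and (12) gives $e_k\le2e_n$ on it.

By (5), $Qa_0$ and $Qa_1$ form a channel. Let $\widetilde\Pr$ be the law obtained by running the same learner on this channel, without changing the functions $e_k,\bar e_k$. Write $Q^k=\prod_{i\le k}Q(y_i)$ and $\Lambda_k=\prod_{i\le k}a_{v_i}(y_i)$, where $v_i$ is the $i$th clean answer. The density of $(u,y^k)$ is $Q^k\Lambda_k$ under $\widetilde\Pr$, and $\lambda^kQ^k\Lambda_k^{1+\rho}$ under the true law.

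Since $s=d(1-s)$, we have $\Lambda_k=(\Lambda_k^{1+\rho}e_k)^s(e_k^{-d})^{1-s}$. Hölder's inequality gives

$$\widetilde\Pr(F_m)\le\big(\lambda^{-k}\mathbf E[e_k\mathbf 1_{F_m}]\big)^s\Big(\max_{y^k}\int_{F_m}e_k^{-d}\,d\sigma\Big)^{1-s}\le(2\bar r\lambda^m)^s\big(C(m+1)\big)^{1-s}.$$

The last step uses that, under $\sigma$, the distance to a fixed point has density at most $Cz^{d-1}$ at $z$.

The same argument with $\bar e_n$ in place of $e_k$ gives $\widetilde\Pr(F_*)\le C\bar r^s$, because each section of $F_*$ has measure at most $C\bar e_n^d$. Summing,

$$1\le C\bar r^s\Big(1+\sum_{m\ge0}\lambda^{ms}(m+1)^{1-s}\Big).$$

The series converges, so $\bar r\ge c$. ■

## Appendix C: Proof of Lemma 1

Both left sides are continuous in $t$, so it suffices to show that they are strictly below $\lambda$.

*Inequality (8).* The left side is convex in $t$, so only the endpoints matter. At $t=P$, the claim is the inequality between the geometric mean and the power mean of order $s$. It is strict because $W_0\ne W_1$. At $t=1/2$, put $Z=\sum_y\sqrt{W_0W_1}<1$. Since $s\ge1/2$,

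$$\lambda\ge\sum_y\big(P\sqrt{W_1}+(1-P)\sqrt{W_0}\big)^2=1-2P(1-P)(1-Z)>Z.$$

*Inequality (7).* Define the nonnegative functions

$$g(a)=a^{1+\rho}-1-(1+\rho)(a-1),\qquad H(a)=(1+\rho)(a-1-\ln a),$$

and write $g_v=g(a_v)$, $H_v=H(a_v)$. By (5),

$$\frac{W_t}{\lambda Q}=1+\ell_t+tg_1+(1-t)g_0,\qquad\frac{W_b}{\lambda Q}=e^{\ell_b-H_b},$$

and $\mathbf E_Qg_0=\mathbf E_Qg_1=\bar g$, where $\bar g=1/\lambda-1>0$. Using $1+z\le e^z$ and then convexity in $t$, it suffices to prove

$$\mathbf E_Q\,e^{(g_v-H_b)/2}<1\qquad(v,b\in\{0,1\}).\tag{13}$$

*The case $d=1$.* Here $P=1/2$, and $\xi=a_b-1$ is symmetric under $Q$ because of the coin. Also $g_v=\xi^2$. The left side of (13) is

$$\mathbf E_Q\big[e^{\xi^2/2}(1+\xi)e^{-\xi}\big]=\mathbf E_Q\big[e^{\xi^2/2}(\cosh\xi-\xi\sinh\xi)\big]\le\mathbf E_Q\big[e^{\xi^2/2}(1-\xi^2/2)\big]<1.$$

*The case $d\ge2$.* Let $a^*=(1+1/d)^d\ge9/4$, so that $g(a^*)=g(0)=\rho$. The function $\chi(a)=g(a)/(a-1)^2$ is decreasing, because $g''$ is.

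First, $P\ge1/a^*$. Otherwise, using $a_1\le1/P$ and $P(a_1-1)=(1-P)(1-a_0)$, every label with $a_0\ne1$ would satisfy

$$\frac{g_1}{g_0}\ge\Big(\frac{1-P}P\Big)^2\frac{\chi(1/P)}{\chi(0)}=\frac{g(1/P)}\rho>1.$$

This contradicts $\mathbf E_Qg_1=\mathbf E_Qg_0$. Likewise $1-P\ge1/a^*$. Hence $a_v\le a^*$ and $|a_v-1|\ge|a_b-1|/(a^*-1)$. As $\chi(a^*)/\chi(0)=(a^*-1)^{-2}$, it follows that

$$0\le g_v\le\rho,\qquad g_v\ge(a^*-1)^{-4}g_b.\tag{14}$$

Next, $H\ge1.3g$ on $(0,a^*]$. The difference $H-1.3g$ and its derivative vanish at $1$. Its second derivative is $(1+\rho)a^{-2}(1-1.3\rho a^{1+\rho})$, so it is convex up to a point beyond $1$ and concave afterwards. Only the endpoint needs checking, and there

$$H(a^*)\ge(d+1)\rho\,\big(\tfrac54-\ln\tfrac94\big)>1.3\rho.$$

Thus $(g_v-H_b)/2\le z:=0.5g_v-0.65g_b\le1/4$. We have $\mathbf E_Qz=-0.15\bar g$ and

$$z^2=0.25g_v^2-0.65g_vg_b+0.4225g_b^2.$$

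For $d\ge3$, (14) gives $\mathbf E_Qz^2\le0.6725\bar g/3<0.23\bar g$. For $d=2$, it gives $g_v\ge0.4g_b$, so $\mathbf E_Qz^2\le(0.25+0.1625)\bar g/2<0.23\bar g$. Since $e^z\le1+z+0.55z^2$ for $z\le1/4$,

$$\mathbf E_Qe^z\le1-0.15\bar g+0.1265\bar g<1.$$

This proves (13). ■

## Appendix D: Proof of Theorem 3

The constants are chosen in the following order: $\beta,\eta$ small, with $\eta\le s$; $N\ge2$ large; $\epsilon_0$ small; $j_0$ large; and $C_1\ge1$ large. Constants $C_0$ depend only on $(d,W)$, while $C_d$ and $C_{d,N}$ depend only on their subscripts. Constants $C$ may depend on all earlier choices, but not on $n$, $k$ or the labels. They depend on $C_1$ only in the last subsection.

### A. The Potential Bounds the Error

Let $\Sigma^2=\iint\angle(\theta,\theta')^2\,dL\,dL$. Averaging over $\hat\theta\sim L/L(\mathbb S)$ and using the Cauchy–Schwarz inequality,

$$\min_{\hat\theta}\int\angle(\theta,\hat\theta)\,dL\le\Sigma.\tag{15}$$

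**Lemma 2:** *If (I1) and (I2) hold, then $\Sigma^\eta\le C(U+V)$.*

*Proof:* A near pair contributes at most $Cr_A^2(L(A)^2+L(B)^2)$ to $\Sigma^2$. Each cell is a side of at most $C$ near pairs, and each such side lies in a leaf. The cells $A'$ lying $i$ levels below a leaf $A$ satisfy $\sum(r_{A'}L(A'))^2\le4^{-i}(r_AL(A))^2$. So the near pairs contribute at most $CM^2$, and

$$\Sigma^2\le CM^2+\sum_{\text{separated}}\psi_{AB}^2+\pi^2D^2.$$

Raise this to the power $\eta/2$, and use subadditivity and $M^\eta\le U$. ■

### B. The Cost of Refinement

Fix a round. Let $U,V,M,\Sigma$ be the values at its start, and $\tilde U,\tilde V$ the values after step 5.

**Lemma 3:** *Steps 3–5 terminate with (I1) and (I2) in force, and*

$$\tilde U\le U,\qquad\tilde V\le(1+\gamma\eta)V+C\epsilon^{-2}U.$$

*Proof:* By concavity, the children of a cell have total weight at most $2^{-s}2^{d(1-s)}=1$ times its weight. Hence $\tilde U\le U$. For the same reason, the cells of level $j$ split in step 3 have total weight at most $M^s$, so there are at most $1/(\epsilon\omega_j)$ of them. A cell of level $j$ has weight at most $(2^{-j}/\delta)^sM^s$, which is below the threshold for large $j$. Thus step 3 terminates.

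Consider a near pair of level $j$ split in step 4, and put $r=2^{-j}$. Both its sides lie in old leaves, and one of them was split in step 3. So step 4 terminates, and the pairs of level $j$ produce at most $C/(\epsilon\omega_j)$ separated children. Each such child $A\times B$ satisfies

$$\operatorname{diam}(A\cup B)\le Cr,\qquad\angle(A,B)\ge r,\qquad\max\{L(A),L(B)\}\le\min\{L(\mathbb S),M/r\}.$$

This gives $\psi_{AB}\le CM\min\{r/\delta,1\}$.

Every point of $\mathbb S$ is at distance at least $r/2$ from $A$ or from $B$. Therefore $\Sigma^2\ge\frac14r^2L(\mathbb S)\min\{L(A),L(B)\}$, which gives $\psi_{AB}^2\le C\Sigma^2\delta/r$. Combining the two bounds,

$$\psi_{AB}\le\begin{cases}CM\,r/\delta,&r\le\delta,\\ C(M\Sigma)^{1/2}(\delta/r)^{1/4},&r>\delta.\end{cases}$$

These bounds decay geometrically in $|\log_2(r/\delta)|$, while $1/\omega_j$ grows quadratically. By Lemma 2, step 4 therefore adds to $V$ at most

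$$C\epsilon^{-1}\big(M^\eta+(M\Sigma)^{\eta/2}\big)\le C\epsilon^{-1}\big(U+\sqrt{UV}\big)\le\tfrac12\gamma\eta V+C\epsilon^{-2}U.$$

In step 5 we have $L\le\sigma$ and $D^2\ge\beta^n$, so only levels $j\le Cn$ are split. By (I2), at most $j^2/\epsilon_0$ pairs are split at level $j$. This creates at most $Cn^3$ separated pairs, each with $\psi_{AB}\le\pi D$. For large $C_1$ they add at most $\frac12\gamma\eta\,C_1n^3D^\eta\le\frac12\gamma\eta V$. Finally, step 4 restores (I1), step 5 creates no near pairs, and splitting preserves (I2). ■

### C. Queries in a Random Plane

A query $x$ *cuts* a cell $A$ if $x^\perp$ meets $A$. It *touches* $A$ if $\angle(A,x^\perp\cap\mathbb S)\le(N+\sqrt d)r_A$. An uncut cell has a constant clean label. If $A\times B$ is opposite and $A$ is untouched, then $A$ and $-B$ lie on the same side of $x^\perp$, so $A$ and $B$ have different constant labels.

**Lemma 4:** *Let $(u_1,u_2)$ be a uniformly random orthonormal pair, and let $x$ be any measurably chosen unit vector in its span.*

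*(a) For each separated pair, $x$ cuts both sides with probability at most $C_d/N$.*

*(b) If numbers $z_A\in[0,\bar z]$ are assigned to the cells of one level, then for $0<b\le1$,*

$$\mathbf E\sum_{A\text{ touched}}z_A\le b\sum_Az_A+C_{d,N}\,b^{-2d-1}\bar z.$$

*Proof:* Suppose that $\theta'$ is at distance at least $\vartheta$ from both $\theta$ and $-\theta$. We claim that

$$\Pr\{|\langle x,\theta\rangle|\le\zeta,\ |\langle x,\theta'\rangle|\le\zeta\}\le C_d\,\zeta/\vartheta.\tag{16}$$

The vectors $\theta\pm\theta'$ are orthogonal and have norm at least $2\vartheta/\pi$. On the event in (16), the projection of $x$ onto their span thus has norm at most $\nu=5\zeta/\vartheta$. We may assume $\nu<1/4$.

Take a $\nu$-net of $O(1/\nu)$ points $u_1\cos\tau+u_2\sin\tau$, with deterministic angles $\tau$. On the same event, one net point has projection of norm at most $2\nu$. Each net point is uniform on $\mathbb S$, so it has this property with probability at most $C_d\nu^2$ (zero if $d=1$). A union bound proves (16).

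For (a), take a point in each side, $\zeta=\sqrt d\,r_A$ and $\vartheta=Nr_A$.

For (b), let $r$ be the cell size and $z=\sum z_A$, and fix a point $\theta_A$ in each cell. A touched cell has $|\langle x,\theta_A\rangle|\le(N+2\sqrt d)r$. For $K\ge1$, at most $C_dK^d$ of the points lie within $Kr$ of $\pm\theta_A$. Applying (16) to the other points,

$$\mathbf E\Big(\sum_{A\text{ touched}}z_A\Big)^2\le C_{d,N}z^2/K+C_dK^d\bar zz.$$

Choose $K=4C_{d,N}/b^2$, take square roots, and use $\sqrt{C_dK^d\bar zz}\le bz/2+C_dK^d\bar z/(2b)$. ■

After step 5, let $J_1(x)$ be the total weight of the touched leaves. Let $J_2(x)$ be the sum of $L(A)L(B)$ over the opposite pairs whose side $A$ is touched. A cell is a side of at most $C_{d,N}$ opposite pairs, $\sum_j\omega_j\le4$, and $\sum_jj^{-2}\le2$. Applying (b) at each level, with $b=\epsilon^{1/(2d+2)}$ and $b=\epsilon_0^{1/(2d+2)}$ respectively, gives

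$$\mathbf EJ_1\le C\epsilon^{1/(2d+2)}M^s,\qquad\mathbf EJ_2\le C_{d,N}\,\epsilon_0^{1/(2d+2)}D^2.\tag{17}$$

### D. Choice of the Query

Write $\kappa=\kappa_k$ and $\tilde\Phi=\tilde U+\kappa\tilde V=\sum_if_i$. Let $\Phi_y$ be the potential after step 7 when the label is $y$.

**Lemma 5:** *There is a query $x$ for which step 7 preserves (I2) and*

$$\Big(\lambda^{-1}\sum_y\Phi_y^{1/\eta}\Big)^\eta\le\tilde U+C\epsilon^{\eta/(2d)}U+(1-2\gamma\eta)\kappa\tilde V.\tag{18}$$

*Proof:* The mass of an opposite pair with $A$ untouched is multiplied by $W_0(y)W_1(y)$, and no mass increases. Hence (I2) is preserved whenever $J_2(x)\le\beta D^2$.

Step 7 multiplies $f_i$ by a factor $m_i(y)^\eta$ with $w\le m_i\le2$. For a separated pair $m_i=\sqrt{W_{t_A}W_{t_B}}$, and for the term containing $D$, $m_i=\sqrt{W_0W_1+\beta}$.

Call $x$ *good* if $J_2(x)\le\beta D^2$ and the terms belonging to cut roots, or to separated pairs with a cut side, sum to at most $\beta\tilde\Phi$. A uniform $x$ touches a given cell with probability at most $C_dN2^{-j_0}$. Choose $j_0$ so that this is at most $\beta/4$. By Markov's inequality, a uniform $x$ is then good with probability at least $1/2$.

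*Case 1: some good $x$ has $\bar t(x)$ between $P$ and $1-P$.* Replacing $x$ by $-x$ if necessary, $\bar t$ lies between $1/2$ and $P$. A root or separated pair with no cut cell has $m_i=W_1^{t_i}W_0^{1-t_i}$. For the term containing $D$, this holds up to a factor $e^{C_0\beta}$. Therefore

$$\tilde\Phi^{-1}\sum_if_i\ln m_i\le\bar t\ln W_1+(1-\bar t)\ln W_0+C_0\beta.$$

Since $m_i^\eta\le1+\eta\ln m_i+C_0\eta^2$,

$$\Phi_y^{1/\eta}\le\tilde\Phi^{1/\eta}\,W_1^{\bar t}W_0^{1-\bar t}\,e^{C_0(\beta+\eta)}.$$

For small $\beta$ and $\eta$, (8) bounds the left side of (18) by $e^{-4\gamma\eta}\tilde\Phi\le(1-2\gamma\eta)\tilde\Phi$, which suffices.

*Case 2: there is no such $x$.* Draw $(u_1,u_2)$ as in Lemma 4. If $u_1$ is good, then $\bar t(u_1)$ and $\bar t(-u_1)$ lie on different sides of $P$. In that case let $x$ be the first point with $\bar t(x)=P$ on the half circle from $u_1$ through $u_2$ to $-u_1$. Otherwise let $x=u_1$.

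For large $N$ and then small $\epsilon_0$, Lemma 4(a), (17) and Markov's inequality show that each of the following fails with probability at most $1/8$:

- $J_1(x)\le C\epsilon^{1/(2d+2)}M^s$;
- $J_2(x)\le\beta D^2$;
- the separated pairs with both sides cut contribute at most $\beta\tilde V$ to $\tilde V$.

Since $3/8<1/2$, some $x$ with $\bar t(x)=P$ has all three properties. Fix this $x$. By (6),

$$\sum_if_i\,\ell_{t_i}(y)=0\quad\text{for every }y.\tag{19}$$

Consider first a root $F$. The weight of a leaf $A$ is multiplied by $W_{t_A}^s$. By (5), this equals $(\lambda Q)^sa_{t_A}$ if $A$ is uncut, and it is always at most $C_0(\lambda Q)^s$. So the refined value $M_F^s$ becomes at most $(\lambda Q)^s(M_F^sa_{t_i}+C_0J_1)$. Raise this to the power $\eta/s\le1$. Subadditivity and $a_t^{\eta/s}\le1+\eta\ell_t$ give

$$f_i\Big(\frac{m_i}{\lambda Q}\Big)^\eta\le f_i(1+\eta\ell_{t_i})+C\epsilon^{\eta/(2d)}U.\tag{20}$$

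For every other term, put $\mu_i=m_ie^{-\ell_{t_i}}/(\lambda Q)$. Then

$$\Big(\frac{m_i}{\lambda Q}\Big)^\eta\le1+\eta\ell_{t_i}+\eta\ln\mu_i+C_0\eta^2\le\eta\ell_{t_i}+e^{C_0\eta^2}\mu_i^\eta.\tag{21}$$

Multiply (21) by $f_i$ and sum it with (20) over all terms. The linear parts cancel by (19), leaving

$$\frac{\Phi_y}{(\lambda Q)^\eta}\le\tilde U+C\epsilon^{\eta/(2d)}U+e^{C_0\eta^2}\sum_{i\text{ not a root}}f_i\mu_i^\eta.$$

Take the $L^{1/\eta}(Q)$ norm. The left side becomes the left side of (18). On the right, Minkowski's inequality replaces $\mu_i^\eta$ by $(\mathbf E_Q\mu_i)^\eta$.

By (7), $\mathbf E_Q\mu_i\le e^{-5\gamma}$ for a separated pair with an uncut side. Taking $t=1$ and $b=0$ in (7) gives $\mathbf E_Q\mu_i\le e^{C_0\beta-5\gamma}$ for the term containing $D$. The remaining pairs have $\mathbf E_Q\mu_i\le e^{C_0}$ and form at most a fraction $\beta$ of $\tilde V$. The last sum thus contributes at most

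$$\kappa\tilde V\,e^{C_0\eta^2}\big((1-\beta)e^{(C_0\beta-5\gamma)\eta}+\beta e^{C_0\eta}\big)\le\kappa\tilde V\big(1-5\gamma\eta+C_0\eta(\beta+\eta)\big).$$

For small $\beta$ and $\eta$ this is at most $(1-2\gamma\eta)\kappa\tilde V$. In both cases the conditions on $\beta$ and $\eta$ involve only $d$ and $W$, so the stated order of choices is valid. ■

### E. Decay of the Potential

Let $\Phi^{(k)}=U+\kappa_kV$ be the potential after round $k$. Insert Lemma 3 into (18), and use $(1-2\gamma\eta)(1+\gamma\eta)\kappa_k\le\kappa_{k-1}$. The right side of (18) is then at most

$$\big(1+C\epsilon^{\eta/(2d)}+C\kappa_k\epsilon^{-2}\big)\,\Phi^{(k-1)}.$$

With $m=n-k+1$, we have $\epsilon^{\eta/(2d)}=m^{-2}$ and $\kappa_k\epsilon^{-2}=(1-\gamma\eta)^{m-1}m^{8d/\eta}\le Cm^{-2}$. Summing over the labels round by round,

$$\sum_{y^n}\big(\Phi^{(n)}\big)^{1/\eta}\le\lambda^n\big(\Phi^{(0)}\big)^{1/\eta}\prod_{m\ge1}(1+Cm^{-2})^{1/\eta}.$$

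The product converges. Also $\Phi^{(0)}\le C+(1-\gamma\eta)^n(C+C_1n^3)$ is bounded in $n$. Since $\kappa_n=1$, (15) and Lemma 2 give

$$\mathbf E\,\angle(\theta,\hat\theta)=\sum_{y^n}\min_{\hat\theta}\int\angle(\theta,\hat\theta)\,dL\le C\sum_{y^n}\big(\Phi^{(n)}\big)^{1/\eta}\le C\lambda^n.\qquad■$$
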